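# A Nearly Cubic Message Lower Bound for Deterministic Fault-Tolerant Termination in Asynchronous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper bounds the number of messages needed to terminate a distributed optimization algorithm when up to $f$ agents may inject false statuses. We consider deterministic methods without signatures, unbounded message delays, and faulty agents that do not form a cut-set. Over networks with $n$ agents and at most $m\ge 4n$ links, the worst-case number of messages is $f\min\{m,nf\}$, up to a factor subpolynomial in $f$. The lower bound holds on a known network of diameter two, in an execution with no faults. When $f$ is a constant fraction of $n$, the worst case over all networks is $n^{3-o(1)}$ and yet $o(n^3)$. It equals an extremal function of the Ruzsa–Szemerédi problem up to a logarithmic factor. We also locate a connectivity threshold. For fixed $\varepsilon\in(0,1)$ and $n\ge2f$, some networks of connectivity at least $(1-\varepsilon)f$ need $nf^{2-o(1)}$ messages, whereas $O(nf\log n)$ suffice on every known network of connectivity at least $(1+\varepsilon)f$.

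**Index Terms**—Distributed Termination, Fault Tolerance, Message Complexity, Induced Matchings.

## I. Introduction

The agents in a distributed optimization algorithm should stop only when all of them satisfy their local termination criteria. If every agent is reliable, two passes over a spanning tree establish this with $2(n-1)$ messages. The task is harder when some agents misreport the statuses that they relay.

Alkhraijah and Molzahn [1] propose a method for preventing early termination whenever the faulty agents do not form a cut-set. Their agents exchange statuses over all $m$ links in every iteration and continue for $2D+n-1$ iterations after convergence, where $D$ is the diameter. These iterations use $\Theta(mn)$ messages, which is cubic in $n$ on dense networks. A synchronizer [2] runs such a method under arbitrary delays with the same order of messages. Reference [1] leaves a fault-tolerant method designed for asynchronous operation to future work.

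This paper shows that no deterministic asynchronous method without signatures can save more than a subpolynomial factor in the worst case. The obstacle is the cut-set assumption. It allows the faulty agents to reduce the reliable part of the network to any induced path, so even a fault-free execution must send messages along every induced path in order. We construct networks whose induced paths cross many links in so many different orders that these links must be used almost $n$ times on average.

### A. Related Work

Termination detection was first studied for reliable processors [3], and later methods tolerate crashes [4]. Chandy and Misra [5] show that asynchronous agents learn about remote events only through chains of messages. Kuznets, Prosperi, Schmid, and Fruzsa [6] extend this principle to arbitrary (Byzantine) faults, where the chains must pass through reliable agents. Our Proposition P2 is an instance of their principle. The new question is how many messages the required chains contain in total.

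Byzantine agreement without signatures needs $\Omega(nf)$ messages [7], and every nontrivial variant of agreement needs $\Omega(f^2)$ [8]. Both bounds are at most quadratic in $n$. Mizrahi and Wattenhofer [9] recently proved bounds of $\Omega(Ln^{2+1/d})$ bits against certain non-threshold adversaries. Those bounds concern tasks in which each party outputs $\Theta(n)$ values of $L$ bits. In our task, an agent makes a single decision, and the bounds count messages of unlimited length. We know of no earlier superquadratic message lower bound for fault-tolerant termination.

Our problem reduces to a form of fault-tolerant gossiping. In a complete network, $\Theta(nf)$ calls are necessary and sufficient to tolerate $f$ failed calls [10]. For faulty agents, the partitions into connected dominating sets in [11] give $O(nf)$ calls once the connectivity exceeds a constant multiple of $f\log^2 n$. The closest combinatorial work is by Mertzios, Michail, and Spirakis [12], who assign time labels to links so that all simple paths become time-respecting. They derive lower bounds from sets of links that paths can visit in every order. We adapt this idea to induced paths and apply it to many link sets at once, using the graphs of Ruzsa and Szemerédi [13]. These graphs have other well-known applications to communication [14]. Further borrowed tools are credited where they are used.

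### B. Contributions

For deterministic methods without signatures, on a known network with unbounded delays, this paper:

- Determines the worst-case message cost for every $f<n$ and $m\ge4n$ up to a factor subpolynomial in $f$, and up to a constant factor when $m=O(n)$,
- Shows that for $f=\Omega(n)$ the cubic cost can always be reduced to $o(n^3)$, and that the best possible reduction is governed by the Ruzsa–Szemerédi problem, and
- Shows that the worst-case cost falls from $nf^{2-o(1)}$ to $O(nf\log n)$ as the connectivity rises from $(1-\varepsilon)f$ to $(1+\varepsilon)f$.

The lower bounds also cover synchronous methods that must avoid early termination when messages are lost. They do not cover lossless synchronous networks, where agents can read silence as consent (Section VI-A).

### C. Organization

Section II defines the problem and states the results. Section III reduces termination to the design of call schedules. Sections IV and V prove the lower and upper bounds, respectively. Section VI examines the assumptions, and Section VII concludes.

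## II. Asynchronous Termination Problem

This section fixes the notation and the model and then states three theorems.

### A. Notation

The network is a simple undirected graph $G(\mathcal A,\mathcal E)$ with $n\ge2$ agents. Deleting a set of agents $F$ leaves the graph $G-F$. A graph is *$k$-connected* if it has more than $k$ vertices and stays connected whenever fewer than $k$ are deleted. Its *connectivity* is the largest such $k$.

A path or matching is *induced* if the graph has no other edge between its vertices. For a graph $H$, define

$$\rho(H)=\max\sum_i |M_i|^2,$$

where the maximum ranges over families of pairwise edge-disjoint induced matchings $M_i$ of $H$. Let $\rho(n)$ be the maximum of $\rho(H)$ over graphs with $n$ vertices. The symbols $c$ and $C$ denote positive absolute constants, and $c_\varepsilon>0$ depends only on $\varepsilon$.

### B. Problem Statement and Definitions

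As in [1], $B_i^t\in\{0,1\}$ records whether agent $i$ satisfies its local termination criterion at iteration $t\ge1$. We call the agent *ready* when $B_i^t=1$. In each iteration, an agent reads $B_i^t$ and the messages delivered to it, knowing which neighbor sent each one. It then sends any finite number of messages to its neighbors and may terminate. Fix $f$ with $1\le f<n$.

**Assumption 1 (A1).** The network is connected, and a ready agent stays ready.

**Assumption 2 (A2).** The agents' rules are deterministic. They may depend on $G$, $f$, the agent's identity, and the iteration number. Memory and message length are unlimited.

**Assumption 3 (A3).** Each message is delivered in some later iteration, with no bound on the delay.

**Assumption 4 (A4).** The set $F$ of faulty agents is *admissible*, meaning that $|F|\le f$ and $G-F$ is connected. Faulty agents may send arbitrary messages, so there are no signatures. The remaining agents are called *reliable*.

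**Definition 1 (D1).** *$f$-tolerant method*: A set of rules such that 1) no reliable agent terminates while some reliable agent is not ready, and 2) every agent terminates if there are no faulty agents and all agents eventually become ready.

As in [1], faulty agents may postpone termination but must not cause it early. Section VI-B treats the readiness of the faulty agents themselves.

**Definition 2 (D2).** *Cost*: The number of messages sent in the *nominal execution*, where no agent is faulty, all agents are ready at iteration 1, and every message takes one iteration. The least cost of an $f$-tolerant method on $G$ is denoted by $\mu_f(G)$.

Counting only this execution strengthens the lower bounds. Our upper bounds limit the messages sent by reliable agents in every execution.

### C. Main Results

All three theorems are under Assumptions A1–A4.

**Theorem 1.** Let $m\ge4n$, and let $\mu(n,m,f)$ be the maximum of $\mu_f(G)$ over networks with $n$ agents and at most $m$ links. Then

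$$\frac{c\,f\min\{m,nf\}}{\exp(C\sqrt{\ln f})}\;\le\;\mu(n,m,f)\;\le\;12\,f\min\{m,nf\}.$$

Moreover, $\mu(n,4n,f)\ge c\,nf$. Both lower bounds hold on networks of diameter at most two.

The setting of [1] places no limit on the number of faults, so it corresponds to $f=n-1$. In that setting, the $\Theta(mn)$ message count is worst-case optimal up to a factor $n^{o(1)}$ for $4n\le m\le\binom n2$, and up to a constant factor when also $m=O(n)$.

**Theorem 2.** Fix $\varepsilon\in(0,1)$. For sufficiently large $n$ and $\varepsilon n\le f<n$,

$$c_\varepsilon\,\rho(n)\;\le\;\max_{G:\,|\mathcal A|=n}\mu_f(G)\;\le\;12\,\rho(n)\ln\frac{n^3}{\rho(n)}.$$

In particular, this maximum is both $n^{3-o(1)}$ and $o(n^3)$.

Thus, writing $K=n^3/\rho(n)$, the largest factor that can be saved over $n^3$ lies between constant multiples of $K/\ln K$ and $K$.

**Theorem 3.** Fix $\varepsilon\in(0,1)$. Let $f$ be sufficiently large and $n\ge2f$.

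1. Some network with $n$ agents and connectivity at least $(1-\varepsilon)f$ has $\mu_f(G)\ge c_\varepsilon\,nf^2\exp(-C\sqrt{\ln f})$.
2. Every network with $n$ agents and connectivity at least $(1+\varepsilon)f$ has $(f+1)n\le\mu_f(G)\le C\varepsilon^{-1}nf\ln(3n/f)$.

## III. Termination by Call Schedules

This section presents a simple class of methods and shows that it contains an optimal method for every network.

**Definition 3 (D3).** *Schedule*: A finite sequence $\sigma$ of *calls*, where a call is an ordered pair of neighbors. The schedule *carries* a walk $i_0,\dots,i_k$ if $(i_0,i_1),\dots,(i_{k-1},i_k)$ is a subsequence of $\sigma$, not necessarily consecutive. It is *$f$-robust* if, for every admissible $F$ and all $u,v\notin F$, it carries a path from $u$ to $v$ in $G-F$.

Deleting the cycles of a carried walk leaves a carried path, so walks suffice in this definition.

### A. Method Procedure

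Given a schedule $\sigma$, agent $i$ applies the following rules. A *token* is a message with no content.

**Rule 0 (R0).** Wait until ready. Then complete, in order, the calls of $\sigma$ that involve $i$.

**Rule 1 (R1).** To complete a call $(i,j)$, send a token to $j$.

**Rule 2 (R2).** To complete the $k$-th occurrence of a call $(j,i)$, wait until $k$ tokens have arrived from $j$.

**Rule 3 (R3).** After the last call, terminate.

### B. Method Correctness and Optimality

**Proposition 1 (P1).** If $\sigma$ is $f$-robust, Rules R0–R3 form an $f$-tolerant method. Its reliable agents send at most $|\sigma|$ messages in any execution.

*Proof.* The message bound follows from Rule R1. If all agents are reliable and become ready, induction along $\sigma$ shows that both ends complete every call, so all agents terminate.

Suppose that a reliable agent $v$ terminates, and let $u\ne v$ be reliable. Fix a carried path $u=i_0,\dots,i_k=v$ in $G-F$ and a subsequence of $\sigma$ that carries it. Agent $i_k$ has completed the last call of this subsequence. If $i_a$ has completed the $a$-th call, then Rules R1 and R2 imply that the reliable agent $i_{a-1}$ has also completed it. When $a>1$, agent $i_{a-1}$ has therefore completed the $(a-1)$-th call as well. By backward induction, $u$ has completed a call, so $u$ is ready by Rule R0. ∎

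**Proposition 2 (P2).** The least length of an $f$-robust schedule equals $\mu_f(G)$.

The proof is the causality argument of [5], [6]. If the nominal execution has no reliable chain from $u$ to $v$, then the faulty agents can hide from $v$ that $u$ is not ready.

*Proof.* Proposition P1 gives one inequality. For the other, take an $f$-tolerant method of finite cost. List the sender and receiver of each nominal message in order of sending, breaking ties arbitrarily. Suppose that this schedule carries no path from $u$ to $v$ in $G-F$, for some admissible $F$ and $u,v\notin F$. Let $t^*$ be the iteration at which $v$ nominally terminates.

Set $\tau_u=1$. For every other agent $w\notin F$, let $\tau_w$ be the earliest iteration at which a chain of nominal messages from $u$ reaches $w$ within $G-F$. The sending times along a chain must strictly increase, and $\tau_w=\infty$ if there is no chain. In particular, $\tau_v=\infty$.

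Consider a second execution in which $u$ becomes ready after $t^*$ and all other agents are ready at iteration 1. The agents in $F$ send exactly their nominal messages. Messages that a reliable agent $w$ sends at iterations $t\ge\tau_w$ are delayed beyond $t^*$. All other messages take one iteration.

We show by induction on $t\le t^*$ that each reliable $w$ with $t<\tau_w$ has its nominal history through iteration $t$. Such an agent is not $u$, so the claim holds at $t=1$. For $t>1$, consider a neighbor $x$ of $w$. If $x$ is faulty or $t-1<\tau_x$, then $x$ sent its nominal messages at iteration $t-1$, and they arrive on time. Otherwise, $w$ receives nothing from $x$ at iteration $t$. It also receives nothing from $x$ nominally, since such a message would give $\tau_w\le t$. This proves the claim.

Hence $v$ terminates at $t^*$ while $u$ is not ready, contradicting Definition D1. ∎

## IV. Lower Bounds

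This section turns any bipartite graph $H$ into a network that needs $\Omega(\rho(H))$ calls. The number of vertices grows by only a constant factor, which Theorem 2 requires.

### A. Network Construction

We use two sparse components. The first is a *superconcentrator* [15]. For every $N$, there is a directed acyclic graph with $O(N)$ vertices and arcs, $N$ inputs, and $N$ other vertices as outputs, such that any $q$ inputs are joined to any $q$ outputs by $q$ vertex-disjoint paths. Inputs have no incoming arcs, and outputs have no outgoing arcs. We have no control over which input is joined to which output.

The second component is a standard type of expander.

**Definition 4 (D4).** *$q$-sampler*: A bipartite multigraph with sides $L_q$ and $R_q$ of size $q$ in which every vertex of $L_q$ has 100 edges. For every $S\subseteq R_q$ with $|S|\le q/4$, fewer than $q/8$ vertices of $L_q$ have at least 50 edges into $S$.

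**Proposition 3 (P3).** A $q$-sampler exists whenever 8 divides $q$.

*Proof.* Choose the right ends of all edges independently and uniformly. By Hoeffding's inequality, a given left vertex has at least 50 edges into a given $S$ with probability at most $\exp(-12.5)$. A union bound over $S$ and over sets of $q/8$ left vertices bounds the failure probability by $4^q\exp(-12.5q/8)<1$. ∎

Let $H$ be bipartite, with sides $X$ and $Y$ of size at most $N$. Extend $H$ to a graph $J$ in four steps.

1. Add a $q$-sampler for each power of two $q$ with $8\le q\le N$. The sets $L=\bigcup_qL_q$ and $R=\bigcup_qR_q$ each have fewer than $2N$ vertices.
2. Add two disjoint superconcentrators, each with $2N$ inputs and $2N$ outputs. Identify $Y$ with some inputs of the first and $L$ with some of its outputs. Identify $R$ with some inputs of the second and $X$ with some of its outputs.
3. Add a vertex $s$ joined to all of $X$. Forget directions, merge parallel edges, and subdivide once every edge that is not in $H$. Call the result $J_0$.
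4. Add a vertex $z$. For each vertex $w$ of $J_0$, add a *twin* $w'$ adjacent only to $w$ and $z$.

The graph $J$ is connected. For an absolute constant $c_0\ge1$, it has at most $c_0N$ vertices and at most $c_0N$ edges outside $H$.

### B. Construction Correctness

We first show that a sampler produces many conflicting orders, however the superconcentrators pair their terminals. Let $Q$ be a set with bijections $\ell:Q\to L_q$ and $r:Q\to R_q$, and put $k=q/8$. A *route* is a sequence $e_1,\dots,e_k$ of distinct elements of $Q$ in which $\ell(e_a)$ is adjacent to $r(e_{a+1})$ for every $a<k$.

**Proposition 4 (P4).** For any $\ell$ and $r$, a word over $Q$ that contains every route as a subsequence has length greater than $q^2/64$.

We cut a short word into pieces and find a route whose $a$-th element is missing from the $a$-th piece. The search adapts the depth-first argument for long paths in expanders [16].

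*Proof.* Take a word of length at most $k^2$. Cut it into $k$ consecutive, possibly empty, pieces of length at most $k$. Let $W_a$ be the set of letters in piece $a$.

Draw an arc $e\to e'$ for each sampler edge between $\ell(e)$ and $r(e')$. For $S\subseteq Q$, let $\Gamma(S)$ be the set of elements with at least 50 arcs into $S$. Definition D4 gives

$$|S|\le2k\quad\Longrightarrow\quad|\Gamma(S)|<k.\tag{1}$$

Set $Z_k=W_k$ and $Z_a=W_a\cup\Gamma(Z_{a+1})$ for $a<k$. By (1) and backward induction, $|Z_a|\le2k$ for all $a$.

Maintain a stack $e_1,\dots,e_a$, initially empty, and the set $S$ of all elements ever pushed. While $a<k$, take the following step. If $a=0$, push any element outside $S\cup Z_1$. If $a>0$, push an out-neighbor of $e_a$ outside $S\cup Z_{a+1}$ when one exists, and otherwise pop $e_a$.

An element popped from position $a$ lies outside $Z_a$, so it has fewer than 50 arcs into $Z_{a+1}$. All its other arcs enter $S$. It therefore belongs to $\Gamma(S)$, and it remains there as $S$ grows.

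We claim that $|S|\le2k-2$ whenever $a<k$. This holds initially. If it holds before a step, then $|S|\le2k-1$ afterward, so (1) shows that at most $k-1$ elements have been popped. If the stack also has at most $k-1$ elements, the claim follows.

Consequently $|S\cup Z_1|<q$, and a push onto an empty stack is always possible. Each element is pushed and popped at most once, so the search ends with $a=k$. The stack is then a route with $e_a\notin W_a$ for every $a$.

In any occurrence of this route as a subsequence, $e_1$ lies after piece 1. If $e_a$ lies after piece $a$, then $e_{a+1}$ lies after piece $a+1$, because it is absent from that piece. Thus $e_k$ lies after the last piece, which is impossible. ∎

**Proposition 5 (P5).** A schedule that carries every induced path of $J_0$ starting at $s$ has at least $\rho(H)/256$ calls on the edges of $H$.

*Proof.* It suffices to find $|M|^2/256$ calls on each nonempty induced matching $M$ of $H$. Write $x_e\in X$ and $y_e\in Y$ for the ends of $e\in M$. The subdivided edge from $s$ to $x_e$, followed by $e$, is an induced path. This gives one call, which is enough when $|M|\le16$.

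Otherwise, choose a power of two $q$ with $|M|/2<q\le|M|$ and a set $Q\subseteq M$ of size $q$. The first superconcentrator has disjoint paths from $\{y_e:e\in Q\}$ to $L_q$. Let $\ell(e)$ be the end of the path from $y_e$. The second has disjoint paths from $R_q$ to $\{x_e:e\in Q\}$. Let $r(e)$ be the start of the path to $x_e$.

Following these fixed paths, each route $e_1,\dots,e_k$ gives a path of $J_0$:

$$s\leadsto x_{e_1},\,y_{e_1}\leadsto\ell(e_1)\leadsto r(e_2)\leadsto x_{e_2},\,y_{e_2}\leadsto\cdots\leadsto x_{e_k},\,y_{e_k}.$$

No vertex repeats, since the $e_a$ are distinct and the fixed paths are disjoint.

This path is induced. Every edge outside $H$ has a subdivision vertex as an end, and the path uses both edges of each subdivision vertex that it visits. Inputs and outputs cannot be interior to the fixed paths, so the only vertices of $H$ on the path are the ends of $e_1,\dots,e_k$. No other edge of $H$ joins them because $M$ is induced.

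Hence the calls $(x_e,y_e)$ with $e\in Q$ form a word that contains every route. By Proposition P4, there are more than $q^2/64>|M|^2/256$ such calls. ∎

**Proposition 6 (P6).** Let $h\ge1$ and $c_0N+h\le f<n$, and put $p=\lfloor(n-h)/(c_0N)\rfloor$. There is an $(h+1)$-connected network $G$ with $n$ agents, diameter at most two, and at most $(h+2)n+p|E(H)|$ links, such that

$$\mu_f(G)\ge p\,\rho(H)/256.$$

We place copies of $J$ in series. The faults can be concentrated in any one copy, so the schedule must protect all of them.

*Proof.* Take $p$ copies of $J$ and identify the vertex $z$ of each with the vertex $s$ of the next. Let $u$ be the first $s$ and $v$ the last $z$. Attach leaves to $v$ until there are $n-h$ agents. Then add $h$ *hubs*, each adjacent to all other agents. The bounds on links and diameter follow directly. Deleting at most $h$ agents leaves either a hub or the entire chain with its leaves, so $G$ is $(h+1)$-connected.

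Fix one copy and an induced path $P$ of its $J_0$, from $s$ to a vertex $w$. Let $F$ consist of

- the hubs,
- the vertices of this $J_0$ outside $P$, and
- the twins in this copy of the vertices of $P$, except $w'$.

Then $|F|\le h+c_0N\le f$. What remains of the copy is the path $P,w',z$ together with leaves attached to $z$. The other copies are intact. Thus $F$ is admissible, and every path from $u$ to $v$ in $G-F$ traverses $P$ starting at $s$.

Every $f$-robust schedule therefore carries $P$. Apply Proposition P5 to each copy and then use Proposition P2. ∎

### C. Proofs of the Lower Bounds

We recall the construction in [13]. By Behrend's theorem [17], for each $b\ge1$ there is a set $S\subseteq\{1,\dots,b\}$ with $|S|\ge b\exp(-O(\sqrt{\ln b}))$ in which $a+a''=2a'$ forces $a=a'=a''$. Let $X$ and $Y$ be copies of $\{1,\dots,3b\}$. For $1\le d\le b$, let $H_{b,d}$ be the union of the edge-disjoint matchings

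$$M_i=\{(i+a,\;i+2a):a\in S\}\subseteq X\times Y,\qquad1\le i\le d.$$

If an edge $(j+a'',j+2a'')$ joins $i+a$ to $i+2a'$, then $a''=2a'-a$. This forces $a=a'=a''$ and $j=i$. Each $M_i$ is therefore induced, and $\rho(H_{b,d})\ge d|S|^2$.

Suppose that $1\le h\le n/2$ and $b=\lfloor(f-h)/(3c_0)\rfloor\ge1$. Apply Proposition P6 to $H_{b,d}$ with $N=3b$. Since $n/(12c_0b)\le p\le n/b$, the resulting network satisfies

$$|\mathcal E|\le(h+2+d)n,\qquad\mu_f(G)\ge c\,n\,d\,b\,\exp(-C\sqrt{\ln f}).\tag{2}$$

*Proof of the lower bounds in Theorem 1.* Every agent must receive a call, so $\mu_f(G)\ge n$. A star therefore gives both bounds when $f<3c_0+1$.

For larger $f$, use (2) with $h=1$ and $d=\min\{b,\lfloor m/(4n)\rfloor\}$. The network has at most $4dn\le m$ links, while $b=\Omega(f)$ and $nd=\Omega(\min\{m,nf\})$. This proves the first bound.

For the second, apply Proposition P6 with $h=1$ and $H$ a perfect matching of $N=\lfloor(f-1)/c_0\rfloor$ edges. The network has at most $4n$ links, and $\mu_f(G)\ge pN^2/256=\Omega(nf)$. ∎

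*Proof of the lower bound in Theorem 2.* Take a graph attaining $\rho(n)$. Make a left and a right copy of its vertex set, orient each edge arbitrarily, and join the left copy of its tail to the right copy of its head. The matchings of an optimal family remain induced and edge-disjoint.

Put $N=\lfloor(f-1)/c_0\rfloor$, and split each side into $k=\lceil n/N\rceil=O(1/\varepsilon)$ parts of size at most $N$. A matching $M$ splits into $k^2$ induced matchings, one for each pair of a left and a right part. By the Cauchy–Schwarz inequality, their squared sizes sum to at least $|M|^2/k^2$. Some pair of parts thus induces a graph $H$ with $\rho(H)\ge\rho(n)/k^4$. Proposition P6 with $h=1$ gives the bound.

Finally, $H_{b,b}$ with $b=\lfloor n/6\rfloor$ shows that $\rho(n)\ge n^{3-o(1)}$. ∎

*Proof of the lower bounds in Theorem 3.* For part 1, use (2) with $h=\lceil(1-\varepsilon)f\rceil$ and $d=b=\Omega(\varepsilon f)$.

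In part 2, the network is $(f+1)$-connected, so $n\ge f+2$ and every set of at most $f$ agents is admissible. If an agent received calls from at most $f$ neighbors, making those neighbors faulty would block every carried path to it. Each agent therefore receives at least $f+1$ calls. ∎

## V. Upper Bounds

This section constructs three robust schedules. Proposition P1 turns each into a termination method.

### A. Arbitrary Networks

Nagamochi and Ibaraki [18] show that, for each $k\ge1$, the graph $G$ has a spanning subgraph $G_k$ with at most $kn$ links that preserves local connectivity up to $k$. In particular, the ends of every omitted link are joined by $k$ internally disjoint paths in $G_k$. Hence $G_k-F$ and $G-F$ have the same components whenever $|F|<k$.

Let $T$ be a depth-first search tree of $G_k$, and call the components of $T-F$ *blocks*. A block is *inner* if it contains the parent of a faulty agent. The next observation is taken from Kosinas [19].

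**Proposition 7 (P7).** There are at most $|F|$ inner blocks, and every link of $G_k$ between different blocks has an end in an inner block.

*Proof.* Each faulty agent has at most one parent. A block that is not inner contains all children, and hence all descendants, of its agents. Every link of $G_k$ joins an ancestor to a descendant in $T$. If its ends lie in different blocks, the ancestor's block must be inner. ∎

A *sweep* lists all child-to-parent calls of $T$ by decreasing depth, followed by all parent-to-child calls by increasing depth. It has $2(n-1)$ calls and carries every path of $T$.

**Proposition 8 (P8).** Every network satisfies $\mu_f(G)\le(4f+2)\min\{|\mathcal E|,(f+1)n\}$.

*Proof.* Take $k=f+1$ and start with a sweep. Then repeat the following $2f$ times: call every link of $G_k$ outside $T$ in both directions, and perform a sweep. The length is at most $2(2f+1)|E(G_k)|$.

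Let $|F|\le f$, and let $u$ and $v$ lie in one component of $G-F$. Their blocks are joined by a sequence of distinct blocks in which consecutive blocks share a link of $G_k$ outside $T$. By Proposition P7, this sequence has at most $2f+1$ blocks. The schedule crosses one block in each sweep and moves to the next block between sweeps. It therefore carries a path from $u$ to $v$ in $G-F$. ∎

Since $4f+2\le6f$ and $f+1\le2f$, this completes the proof of Theorem 1.

### B. A Subcubic Schedule

**Proposition 9 (P9).** Every network satisfies $\mu_f(G)\le12\rho(G)\ln(n^3/\rho(G))$, for every $f$.

The schedule calls a link often only when the link lies in a large induced matching. The harmonic sum below is the one from the analysis of greedy set cover [20].

*Proof.* Write $\rho=\rho(G)$ and $\beta=\rho/|\mathcal E|$, so that $1\le\beta\le n/2$. Repeatedly select a largest induced matching of $G$ consisting of links not yet selected, until all links are used. Let $g(e)$ be the size of the matching that contains $e$, and set $w(e)=\max\{g(e),\beta\}$. Then $\sum_eg(e)\le\rho$, and so $\sum_ew(e)\le2\rho$.

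Let $M$ be any induced matching, and consider its $j$ links with the smallest values of $g$. Just before the first of them was selected, all $j$ were available, so that link received a value of at least $j$. The $j$-th smallest value of $g$ on $M$ is thus at least $j$. Consequently,

$$\sum_{e\in M}\frac1{w(e)}\le\sum_{j=1}^{|M|}\frac1{\max\{j,\beta\}}\le\int_0^{n/2}\frac{dx}{\max\{x,\beta\}}=1+\ln\frac n{2\beta}\le\ln\frac{n^3}\rho.$$

The last step uses $|\mathcal E|\le n^2/2$ and $\ln4>1$. Grouping the links of an induced path by position modulo three gives three induced matchings. The sum of $1/w(e)$ along any induced path is therefore at most $\Lambda=3\ln(n^3/\rho)$.

Place both calls of each link $e$ at every positive multiple of $1/w(e)$ up to $\Lambda$. Order all calls by these numbers, breaking ties arbitrarily. The length is at most $2\Lambda\sum_ew(e)\le4\Lambda\rho$.

Follow an induced path from the number zero, always taking the next strictly larger multiple for the next link. Link $e$ advances the number by at most $1/w(e)$, so the path finishes by $\Lambda$. The schedule thus carries every induced path. A shortest path in $G-F$ is induced in $G$, so the schedule is $f$-robust. ∎

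*Proof of the upper bound in Theorem 2.* We have $\rho(G)\le\rho(n)\le n^3/4$, and $x\ln(n^3/x)$ increases on $(0,n^3/4]$. Proposition P9 gives the stated inequality.

The theorem of Ruzsa and Szemerédi [13] says that an $n$-vertex graph formed by at most $n$ induced matchings has at most $\eta n^2$ edges, where $\eta=\eta(n)\to0$. In a family attaining $\rho(n)$, the $n$ largest matchings therefore contain at most $\eta n^2$ edges in total. Each remaining matching has at most $\eta n$ edges. Hence

$$\rho(n)\le\frac n2\cdot\eta n^2+\eta n\cdot\frac{n^2}2=\eta n^3,$$

and the upper bound is $o(n^3)$. ∎

### C. Highly Connected Networks

Reference [1] recommends increasing connectivity so that faulty agents cannot form a cut-set. A small margin beyond that requirement also removes most of the message cost.

**Proposition 10 (P10).** If $G$ is $(f+\gamma)$-connected for an integer $\gamma\ge1$, then

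$$\mu_f(G)\le C\,(1+f/\gamma)\,nf\ln(3n/f).$$

We thin the schedule of Proposition P8 by sampling links at a rate inverse to the surviving connectivity, as in [21]. Randomness serves only to prove that a suitable fixed schedule exists.

*Proof.* Take $k=f+\gamma$. The graph $G_k$ is $k$-connected. For $|F|\le f$, every edge cut of $G_k-F$ therefore has at least $\gamma$ links.

A *round* selects each link of $G_k$ independently with probability $1/\gamma$ and calls it in both directions. It selects at least one of $x$ given links with probability at least

$$1-\exp(-x/\gamma)\ge\tfrac12\min\{1,x/\gamma\}.\tag{3}$$

A *phase* consists of a round, a sweep, another round, and another sweep. The schedule is a sweep followed by $\Phi=\lceil320f\ln(3n/f)\rceil$ phases, with all rounds independent.

Fix $F$ with $|F|\le f$ and $u,v\notin F$. Mark the inner blocks and the blocks containing $u$ and $v$. At most $f+2$ blocks are marked. Call a block *reached* once the schedule carries a walk in $G_k-F$ from $u$ to each of its agents. The first sweep reaches the block of $u$.

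At the start of a phase, let $I$ be the union of the reached marked blocks and $U$ the union of the other marked blocks. Suppose that $U\ne\emptyset$. Let $x_0$ count the links of $G_k$ between $I$ and $U$. For each unmarked block $B$, let $a_B$ and $b_B$ count its links to $I$ and $U$, and put $x_B=\min\{a_B,b_B\}$.

By Proposition P7, no link joins two unmarked blocks. The cut around $B$ thus gives $a_B+b_B\ge\gamma$. Assigning each unmarked block to the side to which it has more links gives another cut, so

$$x_0+\sum_Bx_B\ge\gamma.\tag{4}$$

The phase reaches a new marked block if any of the following events occurs.

- Its first round selects a link between $I$ and $U$. By (3), the probability is at least $\frac12\min\{1,x_0/\gamma\}$.
- For a given unmarked $B$, its first round selects a link between $I$ and $B$, and its second selects one between $B$ and $U$. Since $\max\{a_B,b_B\}\ge\gamma/2$, the probability is at least $\frac18\min\{1,x_B/\gamma\}$.

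These events involve disjoint link sets and are independent. By (4), their probabilities sum to at least $1/8$. Whatever happened earlier, the phase therefore makes progress with probability at least $1-\exp(-1/8)>1/10$.

At most $f+1\le\Phi/20$ successful phases are needed. Comparison with independent trials and Chernoff's bound show that $v$ remains unreached with probability at most $\exp(-\Phi/80)\le(3n/f)^{-4f}$.

Since $n\le\sum_{j\le f}\binom nj\le(3n/f)^f$, there are at most $(3n/f)^{3f}$ triples $(F,u,v)$. The schedule is thus $f$-robust with probability at least $2/3$. Its expected length is at most $2n+4\Phi n(1+k/\gamma)$. By Markov's inequality, its length is at most twice this value with probability at least $1/2$. Some schedule has both properties. ∎

Taking $\gamma=\lceil\varepsilon f\rceil$ completes the proof of Theorem 3.

## VI. Remarks and Extensions

This section examines how the results depend on timing, on the fault model, and on knowledge of the network.

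### A. Synchronous Networks

The messages delayed in Proposition P2 could equally be dropped. The lower bounds therefore hold for synchronous methods that must avoid early termination under arbitrary message losses, even if they need to terminate only in the nominal execution.

If every message is guaranteed to arrive in one iteration, then $O(\min\{m,nf\})$ messages suffice. The agents collect readiness along a spanning tree, and the root floods a *proposal* through $G_{f+1}$. An agent that is not ready when it first sees the proposal floods an *objection*. An agent terminates $2n$ iterations after first seeing the proposal, unless it has raised or received an objection.

Without faults, nobody objects. With faults, suppose that the first reliable agent to terminate saw the proposal at iteration $t$. Every reliable agent sees it by $t+n-1$, and any objection that they raise returns by $t+2n-2$. All reliable agents must therefore be ready. Together with Theorem 1, this shows that unbounded delays increase the worst-case cost by a factor of at least $f^{1-o(1)}$.

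### B. Revising the Fault Assumptions

Reference [1] also requires the faulty agents to be ready before termination. It assumes that they report their own statuses truthfully, and it describes the cut-set assumption as giving any two agents a path with no faulty intermediate agent. This means that every faulty agent has a reliable neighbor.

Our lower bounds hold under these conditions. In Proposition P2, the faulty agents are ready and send only their nominal messages. In Proposition P6, each faulty vertex of $J_0$ has a reliable twin, and each faulty twin or hub is adjacent to $z$.

For the upper bounds, each agent announces its readiness to $f$ designated neighbors, or to all its neighbors if it has fewer. Each agent waits for the announcements due to it before starting Rule R0. Every faulty agent then reports to at least one reliable agent. This adds at most $\min\{2m,nf\}$ messages.

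Proposition P6 also uses only one pair $(u,v)$. Its bound thus applies even when a single fixed agent needs to confirm the readiness of one other fixed agent.

### C. Unknown Topology

Suppose that the agents know only $n$, $f$, and their own and their neighbors' indices. With long messages, the upper bounds still hold after adding $O(m)$ messages.

Agent 1 collects the adjacency lists with an echo wave and distributes the resulting graph. Each agent accepts at most one connected graph $\widehat G$ on $\mathcal A$, and only if its own neighborhood in $\widehat G$ is correct. It selects a schedule from Section V for $\widehat G$ by a fixed rule. It attaches $\widehat G$ to its tokens and ignores tokens carrying any other graph.

For $|F|\le f$, each of these schedules carries a path in $\widehat G-F$ between any two agents in the same component. If a reliable agent $v$ terminates, the induction in Proposition P1 shows that every agent in its component of $\widehat G-F$ is ready and has accepted $\widehat G$. These agents have the same neighbors in $G$ and $\widehat G$. By Assumption A4, the component therefore contains all reliable agents.

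## VII. Conclusion

For deterministic asynchronous methods without signatures, tolerating $f$ faulty agents that do not form a cut-set costs $f\min\{m,nf\}$ messages in the worst case, up to a factor subpolynomial in $f$. In this model, the message count of [1] cannot be improved by any polynomial factor. A smaller improvement is possible on dense networks, and its size is tied to the Ruzsa–Szemerédi problem.

Two questions remain. The first is the cost at connectivity exactly $f+1$, which lies between the two cases of Theorem 3. The second is the cost of randomized methods that may terminate early with small probability, which our lower bounds do not cover.
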